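\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathbb{H}}

\title{The Worst-Case Harm of Viscous-Retained Democracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning (FL) clients can use vote delegation to give more weight to better informed neighbors. In \emph{viscous-retained democracy}, a delegator forwards a fraction $\alpha$ of the weight it holds and votes with the rest. The existing \emph{do no harm} guarantee for this protocol needs linearly many delegations, sublinear delegation trees and a competence margin that does not shrink with the electorate. We remove all three requirements and determine the worst-case loss of accuracy relative to one-person-one-vote. Over all electorate sizes, all competences in $[0,1]$ and all upward delegation graphs of in-degree at most $\Delta$, this loss equals
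\[
\min\bigl\{1,\ \alpha^2\Delta+\alpha^2\min(\Delta,1/\alpha)^{3/2}\bigr\}
\]
up to absolute constants. The protocol does no harm if and only if $\alpha^2\Delta\to0$, with or without a competence margin. For fixed $\alpha$ we strengthen the existing guarantee to a finite-size bound whose exponent has the optimal order. Finally, we give a decentralized variant that does no harm on every network and has positive gain.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In Federated Learning (FL), a server combines updates that clients compute from their own data \cite{fedavg}. Weighting all clients equally corresponds to one-person-one-vote (\emph{1p1v}). Kesari and Kesari \cite{kesari} proposed letting clients move weight to more competent neighbors. They introduced \emph{viscous-retained democracy}, in which a delegator passes on a fraction $\alpha$ of its weight, called the viscosity, and keeps the remainder.

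Their main theorem concerns the \emph{do no harm} (DNH) property, which asks that the loss of accuracy relative to \emph{1p1v} vanish as the number $n$ of voters grows. It asserts DNH for upward delegation when there are linearly many delegations, every guru has $o(n)$ direct or indirect delegators, and competences are distinct. The proof treats the smallest competence margin and the length of the longest delegation path as constants independent of $n$. Some condition of this kind is needed: we show in Section~\ref{sec:stars} that distinct competences do not suffice. A server cannot observe competence margins, so we ask what can be guaranteed from the viscosity and the topology alone.

Our first and main contribution answers this question up to absolute constants (Theorem~\ref{thm:main}). Let $L(\alpha,\Delta)$ be the largest possible loss when no voter has more than $\Delta$ \emph{direct} delegators. We assume nothing about $n$, the range of the competences, the size of the margins, the number of delegations, or the size and depth of the trees. There are four regimes.
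\begin{center}
\begin{tabular}{lcccc}
\toprule
In-degree & $\Delta\le\alpha^{-1}$ & $\alpha^{-1}\le\Delta\le\alpha^{-3/2}$ & $\alpha^{-3/2}\le\Delta\le\alpha^{-2}$ & $\Delta\ge\alpha^{-2}$\\
\midrule
Order of $L(\alpha,\Delta)$ & $\alpha^2\Delta^{3/2}$ & $\sqrt\alpha$ & $\alpha^2\Delta$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
For bounded in-degree, the harm is thus quadratic in the fraction of weight that moves. Moreover, DNH holds exactly when $\alpha^2\Delta\to0$, and imposing a fixed margin does not change this threshold (Theorem~\ref{thm:iff}). The condition allows individual weights to be unbounded.

Our second contribution concerns the setting of \cite{kesari}, where $\alpha$ is fixed and delegation raises competence noticeably. Theorem~\ref{thm:margin} contains the guarantee that their argument gives. It needs neither linearly many delegations nor small trees, and its exponent has the right order. Our third contribution is a variant of the protocol in which the delegators of a voter share a budget $\eta$. Its loss is $O(\eta^2)$ on every network, while its gain can tend to $1$ as $\eta\to0$.

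Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:prop} proves the bounds, Section~\ref{sec:choose} applies them to the choice of viscosity, and Section~\ref{sec:future} lists open questions.

\section{Related Work}
\label{sec:related}

Our question comes from the epistemic study of delegation, and our tools come from normal approximation.

\subsection{Do No Harm in Fluid Democracies}
Kahng, Mackenzie and Procaccia \cite{kahng} introduced DNH and positive gain and proved that no local mechanism for delegating whole votes has both; see also \cite{caragiannis}. They achieve both with a centralized mechanism that caps weights at $o(\sqrt{\log n})$, provided competences stay bounded away from $0$ and $1$. Halpern et al.\ \cite{halpern} derive DNH from a maximum weight of $o(n)$ together with a linear increase in the expected correct weight. This is the lemma used in \cite{kesari}, and our Theorem~\ref{thm:margin} refines its concentration argument. Chatterjee et al.\ \cite{chatterjee} identify the variance of the tally as the source of harm and obtain positive results, with a fixed margin, on restricted classes of graphs. Our first lower bound uses the same variance effect. Gilbert et al.\ \cite{gilbert} extend this line of work to correlated votes.

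Viscous democracy is due to Boldi et al.\ \cite{boldi}, and its accuracy is studied in \cite{armstrong}. Sakai, Song and Larson \cite{sakai} give a conditional no-harm criterion for another protocol with retained weight, in a model with two blocks of voters. We know of no earlier result that determines the worst-case loss of partial delegation over unrestricted competences.

\subsection{Normal Approximation}
The Berry--Esseen theorem alone is too coarse for small $\alpha$, so we study the weighted tally jointly with the unweighted one. Subtracting the regression on the unweighted tally is an idea from H\'ajek's work on rejective sampling \cite{hajek}. We then use Stein's exchangeable pairs \cite{cgs} and control the remainder by the monotonicity argument of Shao and Zhang \cite{shaozhang}. Non-uniform bounds for exchangeable pairs appear in \cite{liu}. We prove the version that we need in full.

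\section{Model}
\label{sec:model}

We use the model of \cite{kesari}. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\Phi$ is the standard normal distribution function.

\subsection{Social Choice Framework}
Voters $1,\dots,n$ choose between a correct and an incorrect alternative. Voter $i$ has competence $q_i\in[0,1]$. The indicators $X_i$ of correct votes are independent, with $\Prob(X_i=1)=q_i$. In FL, voters are clients and competence measures the usefulness of their data. We write
\[
Z_i=X_i-q_i,\qquad v_i=q_i(1-q_i),\qquad \sigma^2=\sum_i v_i .
\]

\subsection{Delegation Process}
Each voter $j$ is either a \emph{guru} or a \emph{delegator}. A delegator selects a neighbor $d(j)$ in an underlying network. Delegation is \emph{upward} if $q_{d(j)}>q_j$ for every delegator $j$, and it has \emph{margin} $\delta$ if moreover $q_{d(j)}-q_j\ge\delta$. For viscosity $\alpha\in(0,1]$, the share of $j$'s vote that is finally cast by $i$ is
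\[
\omega_{ji}=\begin{cases}
(1-\alpha)\alpha^k&\text{if $i=d^k(j)$ is a delegator, $k\ge0$,}\\
\alpha^k&\text{if $i=d^k(j)$ is a guru, $k\ge0$,}\\
0&\text{otherwise.}
\end{cases}
\]
Thus $\sum_i\omega_{ji}=1$, and $\omega_{ji}>0$ implies $q_i\ge q_j$. Voter $i$ has weight $w_i=\sum_j\omega_{ji}$. Liquid democracy is the case $\alpha=1$. We put
\[
\lambda_i=\sum_{j\ne i}\omega_{ji},\qquad \rho_i=\sum_{j\ne i}\omega_{ij},\qquad u_i=w_i-1=\lambda_i-\rho_i .
\]
Here $\rho_i=\alpha$ for a delegator and $\rho_i=0$ for a guru.

\subsection{Delegation Graph}
The edges $j\to d(j)$ form a forest, the \emph{delegation graph}. An \emph{instance} consists of this forest and the competences. The integer $\Delta\ge1$ denotes an upper bound on the in-degrees, and $\kappa=\alpha^2\Delta$.

\subsection{Accuracy}
The direct tally, the weighted tally and their difference are
\[
S=\sum_iX_i,\qquad T=\sum_iw_iX_i,\qquad R=T-S=\sum_iu_iX_i .
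\]
As in \cite{halpern}, the correct alternative needs a strict majority, so
\[
\loss=\Prob(S>n/2)-\Prob(T>n/2).
\]
The \emph{gain} is $-\loss$. We let $L(\alpha,\Delta)$ be the supremum of the loss over all $n$ and all upward instances with in-degrees at most $\Delta$.

For odd $n$, our upper bounds hold under every tie-breaking rule. For even $n$ the convention matters, since an arbitrarily small $\alpha$ can break a tie. A fair tie-break can be implemented within the model by adding one isolated voter of competence $1/2$.

\subsection{Star Graphs and Padding}
\label{sec:padding}
A \emph{$\Delta$-star} is a guru with $\Delta$ direct delegators, its leaves, and no indirect ones. The guru has weight $1+\alpha\Delta$ and each leaf has weight $1-\alpha$. Our examples use stars together with two operations.

\emph{Padding.} Take an instance on $N$ voters with tallies $S,T$, a number $t\in[0,N]$, and $n\ge2N$ such that $n/2-t$ is an integer. Add $n/2-t$ isolated voters of competence $1$ and $n/2+t-N$ of competence $0$. The new instance has $n$ voters and loss $\Prob(S>t)-\Prob(T>t)$.

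\emph{Perturbation.} For a fixed forest, the loss is a polynomial in the competences. If $q_{d(j)}\ge q_j$ for all delegators, we can therefore make the delegation upward and all competences distinct while changing the loss arbitrarily little. Hence lower bounds on $L$ may use equal competences.

\section{Vote Propagation}
\label{sec:prop}

This section establishes the following results for viscous-retained democracy.
\begin{itemize}
\item With a competence margin, the loss decays exponentially in the ratio of the number of delegations to the largest discounted following.
\item Unions of stars cause harm in two ways, through variance and through rounding.
\item Up to a constant factor, no instance causes more harm than these do. DNH holds exactly when $\alpha^2\Delta\to0$.
\end{itemize}

\subsection{Do No Harm Property}

A protocol satisfies \emph{do no harm} on a class of instances if, for every $\varepsilon>0$, every instance of the class with sufficiently many voters has loss at most $\varepsilon$. It has \emph{positive gain} if there is $\varepsilon>0$ such that, for every sufficiently large $n$, some instance with $n$ voters has gain at least $\varepsilon$ \cite{kahng}.

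Let $\HH=\{\frac12,\frac32,\dots\}$ and $t=\lfloor n/2\rfloor+\frac12$. Since $S$ is an integer and $t\ge n/2$,
\begin{equation}\label{eq:basic}
\loss\le\Prob(S>t)-\Prob(S+R>t)\le\Prob\bigl(\tfrac12\le S-t\le-R\bigr).
\end{equation}
We have $R=\sum_{j,i}\omega_{ji}(X_i-X_j)$. As $|v_i-v_j|\le|q_i-q_j|$, upward delegation gives
\begin{equation}\label{eq:cov}
|\Cov(S,R)|\le\sum_{j,i}\omega_{ji}|v_i-v_j|\le\sum_{j,i}\omega_{ji}(q_i-q_j)=\E R=:\mu .
\end{equation}
In words, the first-order change in the variance of the tally is controlled by the increase in its mean. This is what will make the harm quadratic in $\alpha$. If $\sigma=0$, then $R=\mu\ge0$ and $\loss\le0$. We therefore assume $\sigma>0$.

We use three published facts.

\begin{lemma}\label{lem:known}
\leavevmode
\begin{enumerate}
\item[(a)] \textup{\cite{hoeffding}} For $x\ge0$ and a nonzero vector $a$, $\Prob(\sum_ia_iZ_i\le-x)\le\exp(-2x^2/\sum_ia_i^2)$.
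\item[(b)] \textup{\cite{chenshao}} If $Y_i$ are independent and centered with $\sum_i\E Y_i^2=1$, then
\[
\sup_x\Bigl|\Prob\Bigl(\sum_iY_i\le x\Bigr)-\Phi(x)\Bigr|\le C\sum_i\E\min(Y_i^2,|Y_i|^3).
\]
\item[(c)] \textup{\cite[Lemmas 2.2 and 2.3]{cgs}} For real $x$, the absolutely continuous function
\[
f(y)=\sqrt{2\pi}\,e^{y^2/2}\,\Phi(\min(x,y))\,\Phi(-\max(x,y))
\]
solves $f'(y)-yf(y)=\one\{y\le x\}-\Phi(x)$, where this equation defines $f'(x)$. Also $0<f\le1$, and $yf(y)$ is nondecreasing with $|yf(y)|\le1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:local}
Let $m$ be an integer.
\begin{enumerate}
\item[(a)] $\Prob(S=m)\le C/\sigma$ and $|\Prob(S=m+1)-\Prob(S=m)|\le C/\sigma^2$.
\item[(b)] If $\sigma^2\ge2$, the voters can be split into three groups, each with $\sum v_i\ge\sigma^2/5$.
\item[(c)] If $Q$ is a polynomial of degree at most $2$ in the $X_i$, then $\E[\one\{S=m\}Q^2]\le C\,\E Q^2/\sigma$.
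\end{enumerate}
\end{lemma}

\begin{proof}
For $|\theta|\le\pi$ we have $|\E e^{\mathrm i\theta S}|^2=\prod_j(1-2v_j(1-\cos\theta))\le e^{-c\sigma^2\theta^2}$. By Fourier inversion, the quantities in (a) are at most $\int e^{-c\sigma^2\theta^2}d\theta$ and $\int|\theta|e^{-c\sigma^2\theta^2}d\theta$ respectively.

For (b), add the voters one at a time to a group of least current variance. The group variances never differ by more than $1/4$, so each ends at least $\sigma^2/3-1/4\ge\sigma^2/5$.

Part (c) is trivial if $\sigma^2<2$. Otherwise expand $Q$ in the orthogonal monomials $1$, $Z_i$ and $Z_iZ_j$ with $i<j$. Each monomial avoids one of the three groups. Hence $Q=Q_1+Q_2+Q_3$, where the $Q_g$ are orthogonal and $Q_g$ does not involve group $g$. Conditioning on the votes outside group $g$ and applying (a) to that group gives $\E[\one\{S=m\}Q_g^2]\le C\,\E Q_g^2/\sigma$. Now use $Q^2\le3\sum_gQ_g^2$.
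\end{proof}

\subsection{Delegation with a Competence Margin}

Suppose that there are $n_d\ge1$ delegators. Define
\[
\gamma=\frac{\mu}{\alpha n_d},\qquad K=\max_i\sum_{k\ge1}\alpha^{k-1}\,\bigl|\{j:d^k(j)=i\}\bigr| .
\]
Thus $\gamma$ is the competence gained per unit of delegated weight, and it is at least the average of $q_{d(j)}-q_j$ over the delegators. The discounted following $K$ is at most the largest number of direct and indirect delegators of a guru.

\begin{theorem}\label{thm:margin}
For every $\alpha\in(0,1]$, every upward instance satisfies
\[
\loss\le\exp(-\gamma^2n_d/K).
\]
Conversely, for every $\alpha\in(0,1]$, $\gamma\in(0,\frac12)$ and odd $k$, the supremum of the loss over instances with this $\gamma$ and with $n_d/K=k$ is at least $\frac14(1-4\gamma^2)^k$.
\end{theorem}

\begin{proof}
We have $|u_i|\le\max(\lambda_i,\rho_i)\le\alpha K$ and $\sum_i|u_i|\le2\alpha n_d$, so $\sum_iu_i^2\le2\alpha^2n_dK$. By \eqref{eq:basic} and Lemma~\ref{lem:known}(a),
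\[
\loss\le\Prob(R-\mu\le-\mu)\le\exp\Bigl(-\frac{2(\alpha\gamma n_d)^2}{2\alpha^2n_dK}\Bigr)=\exp(-\gamma^2n_d/K).
\]

For the converse, take $k$ disjoint $\Delta$-stars. Give the leaves competence $\frac12+\varepsilon$ and the gurus competence $\frac12+\varepsilon+\gamma$, where $0<\varepsilon<\min(\frac{\alpha}{2k},\frac12-\gamma)$. Let $J$ count the correct gurus. As $\Delta\to\infty$, direct voting succeeds with probability tending to $1$. Meanwhile $(T-n/2)/\Delta$ tends in probability to $\alpha(J-k/2)+(1-\alpha)k\varepsilon$, which is negative when $J<k/2$. Letting $\varepsilon\to0$, the supremum is at least $P=\Prob(\Bin(k,\frac12+\gamma)<k/2)$. The same event has probability $\frac12$ for fair coins. The likelihood ratio of $k$ fair coins to $k$ biased ones has second moment $(1-4\gamma^2)^{-k}$ under the biased law. Cauchy--Schwarz gives $\frac14\le P\,(1-4\gamma^2)^{-k}$.
\end{proof}

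So DNH holds whenever $\gamma^2n_d/K\to\infty$. The argument of \cite{kesari} works with paths of bounded length $h$ and a constant margin $c_{\min}$ between each delegator and its guru. Then $\gamma\ge\alpha^{h-1}c_{\min}$, $n_d=\Omega(n)$ and $K=o(n)$, so their guarantee is a special case.

Theorem~\ref{thm:margin} also separates the protocol from liquid democracy. Take a complete binary tree with leaves of competence $0.6$ and internal voters of competence close to $0.7$, increasing towards the root. Liquid democracy makes the root a dictator and loses about $0.3$. For fixed $\alpha<1$ we have $K\le2^{r+1}+\alpha^rn$ for every $r$. Hence $K=o(n)$, and viscous-retained democracy does no harm.

\subsection{Harm on Star Graphs}
\label{sec:stars}

\begin{theorem}\label{thm:lower}
For all $\alpha$ and $\Delta$,
\[
\text{\textup{(a)}}\quad L(\alpha,\Delta)\ge c\min(1,\alpha^2\Delta),\qquad\qquad
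\text{\textup{(b)}}\quad L(\alpha,\Delta)\ge c\,\alpha^2\min(\Delta,1/\alpha)^{3/2}.
\]
\end{theorem}

\begin{proof}
(a) Take $k$ disjoint $\Delta$-stars and give all $n=k(\Delta+1)$ voters competence $\frac12+\frac1{2\sqrt n}$. Since
\[
(1+\alpha\Delta)^2+\Delta(1-\alpha)^2=(\Delta+1)(1+\kappa),
\]
we have $\E T=\E S$ and $\Var T=(1+\kappa)\Var S$. By the central limit theorem, as $k\to\infty$ the loss tends to $\Phi(1)-\Phi((1+\kappa)^{-1/2})\ge c\min(1,\kappa)$.

(b) Since $L$ is nondecreasing in $\Delta$ and $\lfloor1/\alpha\rfloor\ge1/(2\alpha)$, we may assume $\eta:=\alpha\Delta\le1$. By (a), we may also assume that $\Delta$ exceeds a large absolute constant. In particular $\alpha\le\frac12$.

Choose an even integer $k\in[4/\eta^2,6/\eta^2]$ and take $k$ disjoint $\Delta$-stars, with $N=k(\Delta+1)$ voters in all. Put
\[
\ell=\Bigl\lceil\frac1{2\alpha}\Bigr\rceil-1,\qquad m=\frac N2+\ell,\qquad q=\frac mN,
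\]
and give every voter competence $q$. Note that $\frac12-\alpha\le\alpha\ell<\frac12$ and $\ell/(\Delta+1)\le\sqrt k/4$, so $q\in[\frac12,\frac58]$. Let $J\sim\Bin(k,q)$ and $M\sim\Bin(k\Delta,q)$ count the correct gurus and leaves. Then
\[
S=J+M,\qquad T=(1+\eta)J+(1-\alpha)M .
\]
We compare the events $\{S=m\}$ and $\{m-\frac12<T\le m+\frac12\}$. Given $J=j$, the first says that $M=m-j$. The second says that $M$ lies in a half-open interval $I_j$ of length $1/(1-\alpha)\in(1,2]$ with midpoint
\[
\frac{m-(1+\eta)j}{1-\alpha}=m-j+\frac{\alpha(\Delta+1)}{1-\alpha}(kq-j).
\]
So $I_j$ contains an integer within distance $1+4\eta|j-kq|$ of $m-j$.

For $j_0=k/2$, the interval $I_{j_0}$ contains both $m-j_0$ and $m-j_0+1$. Indeed, these values of $M$ give $T=m-\alpha\ell$ and $T=m-\alpha\ell+1-\alpha$. Applying the second bound of Lemma~\ref{lem:local}(a) to $M$, we obtain
\begin{align*}
\varepsilon&:=\Prob(m-\tfrac12<T\le m+\tfrac12)-\Prob(S=m)\\
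&\ge\Prob(J=j_0)\,\Prob(M=m-j_0+1)-\frac{C\,(1+4\eta\,\E|J-kq|)}{k\Delta}.
\end{align*}
Here $\eta\,\E|J-kq|\le\eta\sqrt k\le\sqrt6$. The values $j_0$ and $m-j_0+1$ lie within $\ell/(\Delta+1)+1\le\sqrt k$ of the means of $J$ and $M$. By Stirling's formula their probabilities are at least $c/\sqrt k$ and $c/\sqrt{k\Delta}$. As $\Delta$ is large,
\[
\varepsilon\ge\frac{c}{k\sqrt\Delta}-\frac{C}{k\Delta}\ge c\,\alpha^2\Delta^{3/2}.
\]

Write $F(t)=\Prob(S>t)-\Prob(T>t)$, so that $\varepsilon=F(m+\frac12)-F(m-\frac12)$. If $F(m+\frac12)\ge\varepsilon/2$, padding finishes the proof. Otherwise $F(t)\le-\varepsilon/2$ for $t=m-\frac12$. In that case replace $q$ by $1-q$. The new tallies are distributed as $N-S$ and $N-T$, and
\[
\Prob(N-S>N-t)-\Prob(N-T>N-t)=\Prob(T\ge t)-\Prob(S>t)\ge\varepsilon/2 .
\]
Padding at the threshold $N-t$ finishes the proof.
\end{proof}

Take $\Delta=1$ in (a) and perturb the competences. There are $n/2$ upward delegations, each guru has one delegator, and all competences are distinct. Yet the loss tends to $\Phi(1)-\Phi((1+\alpha^2)^{-1/2})>0$. The main theorem of \cite{kesari} must therefore be read with a margin that is uniform in $n$.

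\subsection{Large Weights}

We turn to upper bounds. A voter of large weight may be far more competent than its delegators, and can then add a great deal of harmless variance. We remove this variance by letting every share of a vote be cast with the competence of its original owner.

\begin{lemma}\label{lem:heavy}
Every upward instance with in-degrees at most $\Delta$ satisfies
\[
\text{\textup{(a)}}\quad\loss\le C\alpha\sigma,\qquad\qquad\text{\textup{(b)}}\quad\loss\le C(\kappa+\alpha+1/\sigma).
\]
Consequently $\loss\le C(\kappa+\sqrt\alpha)$.
\end{lemma}

\begin{proof}
Realize $X_i=\one\{U_i\le q_i\}$ with independent uniform variables $U_i$ on $(0,1)$. Put $\chi_j(z)=\one\{z\le q_j\}-q_j$ and
\[
\xi_i=\sum_{j\ne i}\omega_{ji}\chi_j(U_i)-\rho_i\chi_i(U_i).
\]
The $\xi_i$ are independent and centered. Since $\omega_{ji}>0$ implies $q_j\le q_i$,
\[
R':=\sum_i\xi_i=\sum_{i}\sum_{j\ne i}\omega_{ji}\bigl(\one\{U_i\le q_j\}-X_j\bigr)\le R .
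\]

(a) Let $W=\sum_i|\xi_i|$. As $\E|\chi_j(U_i)|=2v_j$, we have $\E W\le4\alpha\sigma^2$. By \eqref{eq:basic}, the loss is at most $\Prob(\frac12\le S-t\le W)$. If $\sigma^2<2$, Markov's inequality bounds this by $8\alpha\sigma^2\le C\alpha\sigma$.

Otherwise write $W=W_1+W_2+W_3$ according to the groups of Lemma~\ref{lem:local}(b). The event implies $\frac12\le S-t\le3W_g$ for some $g$. Condition on the $U_i$ of group $g$. At most $6W_g$ values of $S$ qualify, and each has conditional probability at most $C/\sigma$ by Lemma~\ref{lem:local}(a). Hence $\loss\le C\,\E W/\sigma\le C\alpha\sigma$.

(b) We may assume $\kappa\le1/100$, so that $\alpha\le\sqrt\kappa\le1/10$. Define the operator $(Px)_i=\sum_{j:d(j)=i}x_j$. By Cauchy--Schwarz its Euclidean norm is at most $\sqrt\Delta$. With $x_j=\sqrt{v_j}$, the triangle inequality gives
\[
(\E\xi_i^2)^{1/2}\le\sum_{k\ge1}\alpha^k(P^kx)_i+\alpha x_i,
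\qquad\text{so}\qquad
\sum_i\E\xi_i^2\le\Bigl(\frac{\sqrt\kappa}{1-\sqrt\kappa}+\alpha\Bigr)^2\sigma^2\le9\kappa\sigma^2 .
\]
Moreover,
\[
\Cov(S,R')=\sum_i\sum_{j\ne i}\omega_{ji}\bigl(q_j(1-q_i)-v_j\bigr)\in[-\alpha\sigma^2,0].
\]
Thus $S+R'$ has the same mean as $S$, and its variance lies between $(1-2\alpha)\sigma^2$ and $(1+9\kappa)\sigma^2$. The two normal distribution functions with these means and variances differ by at most $C(\alpha+\kappa)$.

Apply Lemma~\ref{lem:known}(b) to the normalized sums of the $Z_i$ and of the $Z_i+\xi_i$. We have $\E|Z_i|^3\le v_i$ and $\min((a+b)^2,|a+b|^3)\le8|a|^3+4b^2$, so both approximation errors are at most $C(1/\sigma+\kappa)$. Since $\loss\le\Prob(S+R'\le t)-\Prob(S\le t)$, part (b) follows.

For the last claim, use (a) if $\sigma\le\alpha^{-1/2}$ and (b) otherwise.
\end{proof}

\subsection{Weights Close to One}

When $\alpha\Delta$ is small, the bound $\sqrt\alpha$ is too weak. We first show that a perturbation uncorrelated with $S$ has only a second-order effect.

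\begin{lemma}\label{lem:stein}
Let $Y=\sum_ia_iZ_i$, where $|a_i|\le\eta$, $\sum_ia_iv_i=0$ and $s^2=\Var Y>0$. For every integer $m$ and real $x\ne0$,
\begin{equation}\label{eq:semilocal}
\bigl|\Prob(S=m,\,Y\le x)-\Prob(S=m)\Phi(x/s)\bigr|\le\frac{C\eta s}{\sigma x^2}.
\end{equation}
Consequently, for every $t\in\mathbb Z+\frac12$,
\begin{equation}\label{eq:orth}
|\Prob(S+Y>t)-\Prob(S>t)|\le C\eta s/\sigma .
\end{equation}
\end{lemma}

\begin{proof}
To prove \eqref{eq:semilocal}, rescale so that $s=1$. We may take $x>0$, since the other case follows by considering $-Y$ and taking one-sided limits. Write $I=\one\{S=m\}$. The left side equals $|\E[I\one\{Y>x\}]-\Phi(-x)\E I|$. By Chebyshev's inequality and Lemma~\ref{lem:local}(a),(c), this is at most $C/(\sigma x^2)$. So we may assume $\eta<1$. Then $1=\sum_ia_i^2v_i\le\eta^2\sigma^2$ gives $1/\sigma\le\eta<1$. Also $\E Y^4\le3+\eta^2\le4$.

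\emph{Step 1: a symmetry.} Let
\[
A_i=(1-q_i)X_i=v_i+(1-q_i)Z_i,\qquad B_j=q_j(1-X_j)=v_j-q_jZ_j .
\]
For a function $F(y,y')$, define the positive linear functional
\[
\langle F\rangle=\sigma^{-2}\sum_{i\ne j}\E\bigl[I\,A_iB_j\,F(Y,\,Y-a_i+a_j)\bigr].
\]
Condition on all votes other than those of $i$ and $j$. Let $y_{10}$ and $y_{01}$ be the values of $Y$ when $(X_i,X_j)=(1,0)$ and $(0,1)$. These two outcomes give the same value of $I$. The terms $(i,j)$ and $(j,i)$ contribute $v_iv_jIF(y_{10},y_{01})$ and $v_iv_jIF(y_{01},y_{10})$. Hence $\langle F\rangle$ is unchanged when the arguments of $F$ are exchanged.

\emph{Step 2: three quadratic polynomials.} Let $\psi_1(z)=z$, $\psi_2(z)=z^2/2$ and $\psi_3(z)=z|z|$. Put
\[
\Gamma_r=\sigma^{-2}\sum_{i\ne j}A_iB_j\psi_r(a_i-a_j),
\qquad\text{so that}\qquad
\langle\psi_r(y-y')g(y)\rangle=\E[I\,\Gamma_r\,g(Y)].
\]
Fix $r$ and write $b_{ij}=\psi_r(a_i-a_j)$. Then $b_{ii}=0$, $|b_{ij}|=|b_{ji}|$ and
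\[
\sigma^2\Gamma_r=\sum_{i,j}v_iv_jb_{ij}+\sum_iZ_i\sum_jv_j\bigl((1-q_i)b_{ij}-q_ib_{ji}\bigr)-\sum_{i\ne j}(1-q_i)q_jb_{ij}Z_iZ_j .
\]
Let $M_r=\sigma^{-2}\sum_{i,j}v_iv_jb_{ij}^2$. By Cauchy--Schwarz, the linear part of $\Gamma_r$ has variance at most $M_r$. By orthogonality, the quadratic part has variance at most $M_r/\sigma^2$. Since $\sum_{i,j}v_iv_j(a_i-a_j)^2=2\sigma^2$, we have $M_1=2$ and $M_2,M_3\le8\eta^2$. The constant terms of $\Gamma_1,\Gamma_2,\Gamma_3$ are $0,1,0$, and the linear part of $\Gamma_1$ is exactly $Y$. Therefore
\[
\E Q^2\le C\eta^2\qquad\text{for }Q\in\{\Gamma_1-Y,\ \Gamma_2-1,\ \Gamma_3\}.
\]
Apply Lemma~\ref{lem:local}(c) to $Q$ and to $1+Y^2$. For each of these three $Q$, Cauchy--Schwarz gives
\begin{equation}\label{eq:Q}
\E\bigl[I\,|Q|\,(1+Y^2)\bigr]\le C\eta/\sigma .
\end{equation}

\emph{Step 3: Stein's equation.} Take $f$ from Lemma~\ref{lem:known}(c). Then $f'=g_1-g_2$, where $g_1(y)=yf(y)+\Phi(-x)$ and $g_2(y)=\one\{y>x\}$ are nondecreasing. For all $y$,
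\begin{equation}\label{eq:decay}
|f(y)|+|g_1(y)|+|g_2(y)|\le C(1+y^2)/x^2 .
\end{equation}
For $y>x/2$ this holds because the left side is at most $4$. For $y\le x/2$, the formula for $f$ bounds the left side by $C(1+x)e^{x^2/8}\Phi(-x)\le C/x^2$.

By Step 1,
\[
\E[I\,\Gamma_1f(Y)]=\tfrac12\bigl\langle(y-y')(f(y)-f(y'))\bigr\rangle=\E[I\,\Gamma_2f'(Y)]-e(g_1)+e(g_2),
\]
where $e(g)=\frac12\bigl\langle(y-y')\int_{y'}^{y}(g(y)-g(z))\,dz\bigr\rangle$. For nondecreasing $g$, monotonicity and Step 1 give
\[
|e(g)|\le\tfrac12\bigl\langle(y-y')\,|y-y'|\,(g(y)-g(y'))\bigr\rangle=\E[I\,\Gamma_3\,g(Y)].
\]
The difference in \eqref{eq:semilocal} equals
\[
\E[I(f'(Y)-Yf(Y))]=\E[I(1-\Gamma_2)f'(Y)]+\E[I(\Gamma_1-Y)f(Y)]+e(g_1)-e(g_2).
\]
By \eqref{eq:Q} and \eqref{eq:decay}, each term is at most $C\eta/(\sigma x^2)$ in absolute value. This proves \eqref{eq:semilocal}.

\emph{Step 4: summation.} Return to general $s$, and sum \eqref{eq:semilocal} over $m$ with $x=t-m$. Since $\sum_{x\in\HH}x^{-2}<\infty$, the difference $\Prob(S+Y\le t)-\Prob(S\le t)$ is within $C\eta s/\sigma$ of
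\[
\sum_{x\in\HH}\Phi(-x/s)\bigl(\Prob(S=t+x)-\Prob(S=t-x)\bigr).
\]
By Lemma~\ref{lem:local}(a), this sum is in absolute value at most
\[
\frac C{\sigma^2}\sum_{x\in\HH}x\,\Phi(-x/s)\le\frac C{\sigma^2}\int_0^\infty z\,\Phi(-z/s)\,dz\le\frac{Cs^2}{\sigma^2}.
\]
As $s\le\eta\sigma$, we obtain \eqref{eq:orth}.
\end{proof}

Inequality \eqref{eq:cov} now takes care of the part of $R$ that is correlated with $S$.

\begin{lemma}\label{lem:light}
Let $R=\sum_iu_iX_i$ for any real coefficients with $|u_i|\le\eta$ and $|\Cov(S,R)|\le\E R$. Put $\nu^2=\Var R$. For every $t\in\mathbb Z+\frac12$,
\[
\Prob(S>t)-\Prob(S+R>t)\le C\eta\nu/\sigma\le C\eta^2 .
\]
\end{lemma}

\begin{proof}
Note that $\nu\le\eta\sigma$. Put $S_0=S-\E S$, $R_0=R-\E R$, $\beta=\Cov(S,R)/\sigma^2$ and $Y=R_0-\beta S_0$. The coefficients $a_i=u_i-\beta$ of $Y$ satisfy $|a_i|\le2\eta$ and $\sum_ia_iv_i=0$, and $\Var Y\le\nu^2$. By \eqref{eq:orth}, or trivially if $\Var Y=0$,
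\[
\Prob(S>t)-\Prob(S+Y>t)\le C\eta\nu/\sigma .
\]
It remains to bound the probability that $S+R\le t<S+Y$. We have $R-Y=\E R+\beta S_0$ and $|\beta|\sigma^2\le\E R$, so this event forces $|S_0|>\sigma^2$. It also forces $Y>\frac12$ if $S<t$, and $R_0\le R\le-\frac12$ if $S>t$. Since $\nu^2/\sigma^2\le\eta\nu/\sigma$, it suffices to show that
\[
\Prob\bigl(|S_0|>\sigma^2,\ |W|\ge\tfrac12\bigr)\le16\nu^2/\sigma^2\qquad\text{for }W\in\{Y,R_0\}.
\]
For $\sigma\le1$ this follows from Chebyshev's inequality for $W$. For $\sigma>1$, write $W=\sum_ib_iZ_i$ and expand:
\[
\E[S_0^2W^2]=\sigma^2\Var W+2\Cov(S,W)^2+\sum_ib_i^2v_i(1-6v_i)\le(3\sigma^2+1)\nu^2\le4\sigma^2\nu^2 .
\]
Markov's inequality at the level $\sigma^4/4$ completes the proof.
\end{proof}

\subsection{Viscous-Retained Democracy on Arbitrary Instances}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $\alpha\in(0,1]$ and all integers $\Delta\ge1$,
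\[
c\,h(\alpha,\Delta)\le L(\alpha,\Delta)\le C\,h(\alpha,\Delta),
\qquad
h(\alpha,\Delta)=\min\bigl\{1,\ \alpha^2\Delta+\alpha^2\min(\Delta,1/\alpha)^{3/2}\bigr\}.
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. If $\alpha\Delta>\frac12$, then $\alpha^2\min(\Delta,1/\alpha)^{3/2}\ge c\sqrt\alpha$, and the upper bound follows from Lemma~\ref{lem:heavy} and $\loss\le1$. So let $\eta=2\alpha\Delta\le1$. We must show that $\loss\le C\alpha^2\Delta^{3/2}$.

We have $\lambda_i\le\sum_{k\ge1}(\alpha\Delta)^k\le\eta$. Hence $|u_i|\le\eta$ and $u_i^2\le\alpha^2+\eta\lambda_i$. By \eqref{eq:cov}, $\sum_i\lambda_iv_i\le\sum_j\rho_jv_j+\mu\le\alpha\sigma^2+\mu$. Therefore
\[
\nu^2=\Var R\le\alpha^2\sigma^2+\eta(\alpha\sigma^2+\mu)\le3\kappa\sigma^2+\eta\mu .
\]

\emph{Case 1: $\eta\mu\le\kappa\sigma^2$.} Here $\nu\le2\sqrt\kappa\,\sigma$. By \eqref{eq:basic}, \eqref{eq:cov} and Lemma~\ref{lem:light},
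\[
\loss\le C\eta\sqrt\kappa\le C\alpha^2\Delta^{3/2}.
\]

\emph{Case 2: $\eta\mu>\kappa\sigma^2$.} Here $\nu^2\le4\eta\mu$. Put $\theta=1/(4\eta)\ge\frac14$. Since $|\theta u_iZ_i|\le\frac14$ and $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E e^{-\theta R}\le\exp(-\theta\mu+\theta^2\nu^2)\le1 .
\]
Under the probability measure with density proportional to $e^{-\theta R}$, the votes are still independent, and $X_i$ has variance
\[
\frac{v_ie^{-\theta u_i}}{(1-q_i+q_ie^{-\theta u_i})^2}\ge v_ie^{-\theta|u_i|}\ge\frac{v_i}2 .
\]
Lemma~\ref{lem:local}(a), applied under that measure, gives $\E[\one\{S=m\}e^{-\theta R}]\le C/\sigma$ for every $m$. By \eqref{eq:basic},
\[
\loss\le\sum_{x\in\HH}\Prob(S=t+x,\ R\le-x)\le\frac C\sigma\sum_{x\in\HH}e^{-\theta x}\le\frac C\sigma\,e^{-1/(8\eta)}.
\]
The geometric mean of this bound and that of Lemma~\ref{lem:heavy}(a) does not involve $\sigma$:
\[
\loss\le C\sqrt\alpha\,e^{-1/(16\eta)}\le C\sqrt\alpha\,\eta^{3/2}\le C\alpha^2\Delta^{3/2}.\qedhere
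\]
\end{proof}

The examples of Theorem~\ref{thm:lower} use small margins and may need many voters. Neither feature affects the threshold for DNH.

\begin{theorem}\label{thm:iff}
Fix $\delta\in[0,1)$. For each $n\ge2$, let $\alpha_n\in(0,1]$ and let $\Delta_n$ be an integer with $1\le\Delta_n<n$. Viscous-retained democracy with viscosity $\alpha_n$ satisfies do no harm on the upward instances with margin $\delta$ and in-degrees at most $\Delta_n$ if and only if $\alpha_n^2\Delta_n\to0$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}, since $h(\alpha,\Delta)\le\kappa+\sqrt\kappa$. For necessity, pass to a subsequence on which $\alpha_n^2\Delta_n\ge8\varepsilon>0$ and $\alpha_n$ converges. Fix $0<p<p'<1$ with $p'-p\ge\delta$. In both constructions below, leaves have competence $p$ and their gurus have competence $p'$. Each construction is padded to $n$ voters, so that its loss is $\Prob(T\le t)-\Prob(S\le t)$.

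Suppose first that $\alpha_n\ge a>0$ along the subsequence. Fix an integer $r$ with $(1-a)(r+1)\le r$. Take $k>r$ disjoint $1$-stars, and choose $t\in\{r,r+\frac12\}$ with $n/2-t\in\mathbb Z$. Let $P_0>0$ be the probability that all $2k$ voters are wrong. If exactly $r+1$ leaves and no gurus are correct, then $T\le t$. Hence
\[
\Prob(T\le t)-\Prob(S\le t)\ge P_0\Biggl[\binom k{r+1}\Bigl(\frac p{1-p}\Bigr)^{r+1}-\sum_{l\le r}\binom{2k}l\Bigl(\frac{p'}{1-p'}\Bigr)^l\Biggr].
\]
For a large fixed $k$, this is positive and independent of $n$.

Suppose now that $\alpha_n\to0$. Take one star with $k=\lceil\varepsilon/\alpha_n^2\rceil$ leaves. Then $k\to\infty$, and for large $n$ we have $k\le\Delta_n$ and $2(k+1)\le n$. Fix $z>0$ and choose $t=kp-z\sqrt{kp(1-p)}+O(1)$ with $n/2-t\in\mathbb Z$. The central limit theorem gives $\Prob(S\le t)\to\Phi(-z)$. Considering the event that the guru is wrong, we also get
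\[
\Prob(T\le t)\ge(1-p')\,\Prob\bigl((1-\alpha_n)\Bin(k,p)\le t\bigr)\longrightarrow(1-p')\,\Phi(-z+b),
\]
where $b=\sqrt{\varepsilon p/(1-p)}$. Since $\Phi(-z+b)/\Phi(-z)\to\infty$ as $z\to\infty$, a large fixed $z$ keeps the loss bounded away from zero.
\end{proof}

\section{Choosing the Viscosity}
\label{sec:choose}

In the FedVRD algorithm of \cite{kesari}, the server learns the delegation graph before it aggregates. It can therefore set $\alpha=\varepsilon/\sqrt\Delta$ for any $\varepsilon\in(0,1]$. By Theorem~\ref{thm:main}, the weighted vote then has loss at most $C\varepsilon$, whatever the competences are, as long as delegation is upward. If $\alpha_n$ must be fixed before the network is known, Theorem~\ref{thm:iff} with $\Delta_n=n-1$ shows that DNH holds on all networks exactly when $\alpha_n=o(n^{-1/2})$.

With a common viscosity, a single popular client limits delegation everywhere. The following \emph{shared-budget protocol}, with parameter $\eta\in(0,1]$, avoids this.
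\begin{enumerate}
\item Every client $j$ that has a more competent neighbor selects one such neighbor $d(j)$.
\item Every client $i$ tells its direct delegators their number $\deg(i)$.
\item Every delegator $j$ forwards the fraction $\eta/(2\deg(d(j)))$ of the weight that reaches it, including its own unit, and keeps the rest.
\end{enumerate}

\begin{corollary}
On every network and for all competences in $[0,1]$, the shared-budget protocol has loss at most $C\eta^2$. If $\eta_n\to0$ and $\eta_n\sqrt n\to\infty$, it satisfies do no harm on all instances, and there are instances on which its gain tends to $1$.
\end{corollary}

\begin{proof}
By induction from the leaves, the weight that reaches any voter is at most $1+\frac\eta2(1+\eta)\le1+\eta$. Hence $w_i\in[1-\eta/2,1+\eta]$. Each vote is again divided among voters at least as competent as its owner, so \eqref{eq:cov} holds. The bound on the loss follows from \eqref{eq:basic} and Lemma~\ref{lem:light}.

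For the gain, let the network be a matching whose pairs have competences $\frac13-\frac\eta{24}$ and $\frac23-\frac\eta{24}$. If $n$ is odd, add an isolated voter of competence $\frac12$. Then $\E S=n/2-n\eta/24+O(1)$ and $\E T=n/2+n\eta/24+O(1)$, and both variances are at most $n$. By Chebyshev's inequality, the gain tends to $1$.
\end{proof}

For example, $\eta_n=(\log n)/\sqrt n$ gives positive gain with worst-case loss $O((\log n)^2/n)$. Unlike the capped mechanism of \cite{kahng}, this needs no central assignment of delegations and no bounds on the competences. It does not contradict their impossibility theorem, because the protocol splits votes and uses both $n$ and a reply from the delegate.

\section{Future Work}
\label{sec:future}
Our bounds concern the vote in which every client casts its retained weight. FedVRD saves communication by discarding weights below a threshold, and the worst-case loss of that truncated rule remains open. It would also be useful to determine the worst-case loss of each individual delegation graph, and to carry the bounds over from binary votes to the convergence of federated training.

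\end{document}
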